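# Arbitrary Predictions at Vanishing Loss for the Two-Dimensional Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the usual mean-square loss of deep learning methods for the Navier–Stokes equations in a smooth bounded planar domain. The no-slip condition and incompressibility are imposed by penalties, and the size of the networks is not restricted. Given countably many positive times and an arbitrary square-integrable velocity field for each, we construct networks whose loss tends to zero and whose velocities at those times converge to the given fields, in $H^{-2}$ and in measure. Hence this loss does not control any smooth spatial average of the velocity at any positive time. The result persists when the boundary residual is measured in $L^q$ with $q<11/5$.

## 1. Introduction

Physics-informed neural networks approximate the solution of a partial differential equation by minimizing the mean squares of its residuals [11]. The minimization is not convex, so it is important to know what follows from a small attained value of the loss.

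Biswas, Tian and Ulusoy [1] gave error estimates of this kind. For elliptic equations, an $L^2$ boundary penalty suffices in their analysis. For the two-dimensional Navier–Stokes equations they use a stronger loss. The trace is measured in $L^4_tH^{1/2}$, the divergence in $L^4_tL^2_x$, and a term $\lambda\|\tilde u\|_{L^4_tH^1_x}^4$ is added. Their Theorem 3.4 then bounds the error in $L^4_tL^2_x$.

Later estimates also need more than the usual loss. The constants of De Ryck, Jagtap and Mishra [3] depend on the $C^1$ norm of the network. Liu, Li and Yang [8, (1.4)] ask whether the usual loss controls the error in a suitable norm, and obtain an estimate after strengthening the boundary and divergence terms. In the negative direction, instability of the $L^2$ loss is known for certain Hamilton–Jacobi–Bellman equations [14].

Here we show how much of the conclusion of [1] is lost if one returns to the usual loss. The predicted velocity at a given time can then be anything. This holds in every smooth bounded domain and for every strong solution, including the fluid at rest. It is a much stronger statement than the failure of a norm estimate, since concentrated errors can have a large norm without affecting the large scales. Here the large-scale vorticity in the interior is prescribed at will. That is impossible for the Stokes system (Remark 3.5).

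The construction uses three Lamb–Oseen vortices with circulations $2\Gamma,-\Gamma,-\Gamma$, rotating in a nearly collinear configuration. It has three stages.

1. The triple crosses the wall while it is so small that the boundary penalty is negligible.
2. A weak strain from the wall, rotating with the triple, enlarges it as its cores diffuse.
3. A small divergence displaces the middle vortex. For point vortices this gives no mean drift at first order, but the deformation of the cores does give one. We use this drift to steer the triple along any arc and to deliver any first moment of vorticity at its end.

Expansions for interacting Lamb–Oseen vortices are due to Gallay [7]. They were carried to arbitrary order in the aspect ratio by Dolce and Gallay [5] and Dolce and Donati [4]; see also [6]. Our drift comes from the fourth-order finite-core effect that corrects the speed of a dipole in [5]. Point vortex triples with zero total circulation were studied by Rott [12], and the use of potential flows as controls goes back to Coron [2]. We need a controlled expansion, to all orders in both the aspect ratio and the inverse Reynolds number, and we give its proof.

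Our networks take the prescribed values only on short time intervals. We do not decide whether a sequence with vanishing loss can converge to a wrong flow as a space-time distribution. We make no claim about the networks found by a particular training algorithm.

Section 2 contains the preliminaries and Section 3 the main results. The vortex triple is constructed in Section 4, and the main theorems are proved in Section 5.

## 2. Preliminaries

### 2.1. Neural networks and the loss

Let $\Omega\subset\mathbb R^2$ be bounded and connected, with $C^\infty$ boundary. Put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Fix $f\in L^2(Q)$ and a divergence-free $u_0\in H^1_0(\Omega)$. The problem
$$\partial_tu-\Delta u+u\cdot\nabla u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_\Sigma=0,\qquad u(0)=u_0$$
has a strong solution [13] in
$$\mathcal X=\big(L^2_tH^2_x\cap H^1_tL^2_x\big)\times L^2_tH^1_x .$$
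For $(v,p)\in\mathcal X$ and $2\le q<\infty$, define
$$\mathcal E_q(v,p)=\|\partial_tv-\Delta v+v\cdot\nabla v+\nabla p-f\|_{L^2(Q)}^2+\|\nabla\cdot v\|_{L^2(Q)}^2+\|v\|_{L^q(\Sigma)}^2+\|v(0)-u_0\|_{L^2(\Omega)}^2 .$$
The usual loss is $\mathcal E_2$. The velocity space embeds in $C([0,T];H^1)$, so $\mathcal E_q$ is continuous on $\mathcal X$.

A *network* is a pair $(\tilde u,\tilde p)$ whose components are finite sums $\sum_i c_i\tanh(w_i\cdot(x,t)+b_i)$, with all parameters in $[-1,1]$. The results therefore hold for every larger class of networks as well.

### 2.2. Function approximation

**Lemma 2.1** (see [10]). *Networks are dense in $\mathcal X$.*

*Proof.* Repeating neurons removes the bound on the $c_i$. Derivatives with respect to $w$ at $w=0$ are $C^2(\overline Q)$ limits of difference quotients. They equal monomials times $\tanh^{(n)}(b)$, which is nonzero for some $b\in[-1,1]$. Thus the closure contains all polynomials, and these are dense in $\mathcal X$. ∎

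### 2.3. The Lamb–Oseen vortex

Identify $\mathbb R^2$ with $\mathbb C$, so that $v^\perp=iv$. A dot denotes the real scalar product. Write $\{a,b\}=\nabla^\perp a\cdot\nabla b$ and
$$K*\omega(x)=\nabla^\perp\Delta^{-1}\omega(x)=\frac i{2\pi}\int\frac{\omega(x')}{\bar x-\bar x'}\,dx'.$$
For $y=re^{i\phi}$, let $\Pi$ be the average over $\phi$, and set
$$G=\frac{e^{-r^2/4}}{4\pi},\qquad \mathcal L=\Delta+\tfrac12y\cdot\nabla+1,\qquad \Lambda w=(K*G)\cdot\nabla w+(K*w)\cdot\nabla G .$$

Our profiles also depend on a phase $\theta\in\mathbb R/2\pi\mathbb Z$ and a slow time $s\le1$. All of them are smooth and independent of $s$ for $s\le-3$. The average over $\theta$ is denoted by $\langle\cdot\rangle$. Let $\mathcal P$ be the class of such functions of $(y,\theta,s)$ that have finitely many Fourier modes in $\phi$ and whose derivatives of every order are bounded by polynomials in $r$.

The next lemma collects essentially known facts [5, 7, 9].

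**Lemma 2.2.** *Let $F\in G\mathcal P$ and $a\ne0$.*

*(a) If $\Pi F=0$ and $z(\theta,s)\in\mathbb C$ is given, there are a unique $\chi\in\mathcal P$ with $\Pi\chi=0$ and a unique $Y(\theta,s)\in\mathbb C$ such that*
$$a\Lambda\{\chi,G\}+Y\cdot\nabla G=F,\qquad \int y\{\chi,G\}\,dy=z .$$

*(b) There is a constant $\kappa>0$ such that, if $F=\frac1{4\pi}\{\operatorname{Re}(\sigma y^2),G\}$ and $z=0$, then $\int y^2\{\chi,G\}\,dy=\kappa\bar\sigma/a$.*

*(c) If $F$ is radial with zero integral, then $(\partial_s-\mathcal L)\rho=F$ has a unique radial solution $\rho\in G\mathcal P$ with zero integral.*

*If the bounds on all derivatives of the data contain a nondecreasing factor depending on $s$, then the bounds on the solutions contain the same factor.*

*Proof.* Put
$$\Theta=\frac{1-e^{-r^2/4}}{2\pi r^2},\qquad h=\frac G{2\Theta}=\frac{r^2/4}{e^{r^2/4}-1}.$$
Then $\{\chi,G\}=\frac12G\partial_\phi\chi$ and $\Lambda=\Theta\,\partial_\phi(1+h\Delta^{-1})$. The operator $h\Delta^{-1}$ is compact on $\{w\in L^2(G^{-1}dy):\Pi w=0\}$ and preserves Fourier modes.

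If $w$ lies in the kernel of $1+h\Delta^{-1}$, the $n$-th mode $S(r)$ of $\Delta^{-1}w$ vanishes at $0$ and $\infty$ and solves
$$S''+S'/r=(n^2/r^2-h)S. \tag{2.1}$$
Since $r^2h<4$, the maximum principle gives $S=0$ for $|n|\ge2$. For $|n|=1$, the regular solutions are multiples of $r\Theta$. Thus the kernel is spanned by $\partial_1G,\partial_2G$, and the range has codimension two.

Antisymmetry of $K$ gives $\int y\Lambda w=0$. Hence $a\Lambda w=F-Y\cdot\nabla G$ is solvable exactly when $Y=-\int yF$, and the condition $\int yw=z$ determines $w$. The identity
$$w=-h\Delta^{-1}w+(a\Theta)^{-1}\partial_\phi^{-1}(F-Y\cdot\nabla G)$$
shows, by induction on the number of derivatives, that $w\in G\mathcal P$. Taking $\chi=2G^{-1}\partial_\phi^{-1}w$ proves (a).

In case (b), we have $w=h\Phi$, where
$$\Phi=\frac{\operatorname{Re}(\sigma y^2)}{4\pi a}-\Delta^{-1}w=\frac{S(r)}{4\pi a}\operatorname{Re}(\sigma e^{2i\phi}).$$
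Here $S$ solves (2.1) with $n=2$, $S(0)=0$, and $S\sim r^2$ at infinity. The maximum principle gives $S\ge0$. So (b) holds with $\kappa=\frac14\int_0^\infty hSr^3\,dr>0$.

For (c), take $\rho(s)=\int_0^\infty e^{t\mathcal L}F(s-t)\,dt$ and use
$$e^{t\mathcal L}(GP)(y)=G(y)\int P\big(e^{-t/2}y+\sqrt{1-e^{-t}}\,y'\big)G(y')\,dy'.$$
When $\int GP=0$, the last integral and all its derivatives are bounded by $e^{-t/2}$ times polynomials. This gives existence and uniqueness.

The final assertion holds because (a) acts separately at each $s$, while (c) uses only earlier values of $s$. ∎

## 3. Main results

Throughout, $\Omega,T,f,u_0$ are as in Section 2.1, $u$ is the exact velocity, and
$$2\le q<\tfrac{11}5 .$$
We do not claim that the upper limit is optimal. For $U,U'\in L^2(\Omega)^2$, put
$$\mathbf d(U,U')=\|U-U'\|_{H^{-2}(\Omega)}+\int_\Omega\min(1,|U-U'|)\,dx .$$
Convergence for $\mathbf d$ means convergence both in $H^{-2}$ and in measure.

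**Theorem 3.1.** *Let $t_1,t_2,\dots\in(0,T]$ be distinct, and let $U_1,U_2,\dots\in L^2(\Omega)^2$ be arbitrary. There are networks $(\tilde u_n,\tilde p_n)$ such that*
$$\mathcal E_q(\tilde u_n,\tilde p_n)\to0\qquad\text{and}\qquad \mathbf d(\tilde u_n(t_i),U_i)\to0\quad\text{for every }i .$$

A single minimizing sequence can also fail to converge at every positive time.

**Theorem 3.2.** *There are networks with $\mathcal E_q(\tilde u_n,\tilde p_n)\to0$ such that, for every $t\in(0,T]$ and every $U\in L^2(\Omega)^2$, a subsequence of $\tilde u_n(t)$ converges to $U$ for $\mathbf d$.*

Theorem 3.1 has the following immediate consequence.

**Corollary 3.3.** *Let $t\in(0,T]$, $\eta>0$ and $0\ne\varphi\in C_c^\infty(\Omega)^2$. The errors $\int_\Omega(\tilde u-u)(t)\cdot\varphi\,dx$ of networks with $\mathcal E_q<\eta$ form a dense subset of $\mathbb R$.*

**Remark 3.4.** Let $\varphi$ be divergence-free and supported in a disc $\mathcal O\subset\Omega$, and put $M=\|\tilde u-u\|_{L^2(\mathcal O\times(0,T))}$. Testing the equations with $\varphi$ gives
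$$\sup_t\Big|\int_\Omega(\tilde u-u)(t)\cdot\varphi\,dx\Big|\le C\big(\mathcal E_2^{1/2}+\mathcal E_2+M+M^2\big).$$
So an estimate of the type in [1] controls these averages at every time. Corollary 3.3 shows that even this weak consequence fails for $\mathcal E_q$. It also excludes interior $L^2$ estimates on any disc.

**Remark 3.5.** The phenomenon is nonlinear. For the Stokes system and divergence-free $\varphi\in C_c^\infty(\Omega)^2$, test the error equation with the backward no-slip Stokes solution that equals $\varphi$ at time $t$. This solution is smooth up to the boundary, and integration by parts gives $|\int(\tilde u-u)(t)\cdot\varphi|\le C_\varphi\mathcal E_2^{1/2}$ for the corresponding loss.

## 4. A steered vortex triple

An *access arc* is a smooth embedded compact arc that starts at a point $A\in\partial\Omega$ with a straight piece along the inward unit normal $\mathbf n$, and otherwise lies in $\Omega$.

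**Proposition 4.1.** *Let an access arc end at $x^\dagger\in\Omega$, let $\mathcal N\subset\mathbb R^2$ be a neighbourhood of the arc, and let $I\in\mathbb R^2$. For small $\varepsilon>0$ there is a smooth pair $(v,p)$ on $\mathbb R^2\times[\tau_0,\tau_1]$, with $v(t)$ supported in $\mathcal N$, which has the following properties. The times $0<\tau_0<\tau_1$ depend only on $\varepsilon$ and $q$, and tend to zero with $\varepsilon$.*

*(i) On $\overline\Omega$, $v(\tau_0)$ is the gradient of a smooth function.*

*(ii) We have*
$$\int_{\tau_0}^{\tau_1}\Big(\|\partial_tv-\Delta v+v\cdot\nabla v+\nabla p\|_{L^2(\Omega)}^2+\|\nabla\cdot v\|_{L^2(\Omega)}^2+\|v\|_{L^q(\partial\Omega)}^q\Big)dt\le C\varepsilon .$$

*(iii) The field $v(\tau_1)$ differs by a smooth gradient from $K*\omega_\varepsilon$, where $\omega_\varepsilon=\operatorname{curl}v(\tau_1)$. As $\varepsilon\to0$, we have $K*\omega_\varepsilon\to-K*(I\cdot\nabla\delta_{x^\dagger})$ in $H^{-2}(\Omega)$ and pointwise away from $x^\dagger$.*

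### 4.1. Parameters

Fix an integer $k$ with $k(11-5q)\ge13$. In particular $k\ge13$. Set
$$m=4k-2,\qquad \Gamma=\varepsilon^{-m},\qquad \delta=\varepsilon^{m-2},\qquad \alpha=1-\frac1{6k}.$$
Let $g(s)=e^{-1/s}$ for $s>0$ and $g(s)=0$ for $s\le0$. Choose the following smooth functions on $(-\infty,1]$.

- A path $\gamma$ in the arc, with $\gamma=A+\mathbf n g$ for $s\le0$ and for small positive $s$, $\gamma(s)\in\Omega$ for $s>0$, and $\gamma=x^\dagger$ for $s\ge1/2$.
- A function $R\ge e^{-1/2}$, constant for $s\le-3$ and equal to $e^{-s/2}$ for $s\ge-2$.
- A cutoff $\beta$, equal to $1$ for $s\le-2$ and to $0$ for $s\ge-1$.
- A cutoff $\beta_1$, equal to $0$ for $s\le3/4$, with $\beta_1(1)=1$.

The rescaled displacement of the middle vortex will be
$$\xi(s)=\varepsilon^5\,\frac{i\pi}{4\kappa}e^{-7s/2}\gamma'(s)+\varepsilon^{11}\,\frac12e^{-s/2}\beta_1(s)I. \tag{4.1}$$
The first term steers the triple and the second fixes its final moment. Their supports are disjoint, and all their derivatives are $O(g^\alpha)$.

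### 4.2. The formal solution

In this subsection all series are formal power series in $\varepsilon$, and $O(\varepsilon^n)$ means divisibility by $\varepsilon^n$.

Label the vortices by $j\in\{0,+,-\}$, with $a_0=2$ and $a_\pm=-1$. The unknowns are profiles $w_j$ with coefficients in $G\mathcal P$, a complex series $\ell(\theta,s)$ with $\langle\ell\rangle=0$, and real series $\mu(s)$, $c(s)$. Put
$$\zeta=Re^{i\theta+\ell},\qquad Z_0=\xi,\qquad Z_\pm=\pm\zeta,\qquad \mathcal D=\mu\partial_\theta+\delta\partial_s,$$
$$b=\delta\big(R'/R+\tfrac12\big)+c,\qquad B=\beta b\,\zeta/\bar\zeta .$$
The velocity induced on vortex $j$ by the others, and its mean, are
$$F_j(y)=\frac i{2\pi}\sum_{l\ne j}a_l\sum_{n\ge0}\frac{\varepsilon^n\int(\bar y'-\bar y)^nw_l(y')\,dy'}{(\bar Z_j-\bar Z_l)^{n+1}},\qquad V_j=\int F_jw_j\,dy. \tag{4.2}$$
Antisymmetry gives $\sum a_jV_j=0$, that is, $V_++V_-=2V_0$. We shall solve
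$$\varepsilon^2\mathcal Dw_j+\big(a_jK*w_j+\varepsilon(F_j-V_j)+\varepsilon^2B\bar y\big)\cdot\nabla w_j=\varepsilon^m\mathcal Lw_j, \tag{4.3}$$
$$i\mu+\mathcal D\ell=\frac{V_+-V_-}{2\zeta}+c, \tag{4.4}$$
with $\int w_j=1$ and $\int yw_j=0$. Under these normalizations,
$$\varepsilon(F_j-V_j)=-\frac{\varepsilon^2}{4\pi}\nabla^\perp\operatorname{Re}(\sigma_jy^2)+\dots,\qquad \sigma_j=\sum_{l\ne j}\frac{a_l}{(Z_j-Z_l)^2}, \tag{4.5}$$
where the omitted terms carry an explicit factor $\varepsilon^3$.

**Lemma 4.2.** *This system has a formal solution with the following properties.*

*(a) $w_j=G+O(\varepsilon^2)$, $\ell=O(\varepsilon^6)$, and $\mu=\mu_0+O(\varepsilon)$, where $\mu_0=3/(4\pi R^2)$.*

*(b) Every coefficient of $V_0$ is $O(g^\alpha)$, and $\langle V_0\rangle=\varepsilon^9e^{-s/2}\gamma'(s)+O(\varepsilon^{10})$.*

*(c) $c=O(\varepsilon^m)$.*

*Proof.* **Step 1: existence and uniqueness.** We use a Lie transform to separate the radial equation. Seek
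$$w_j=\mathcal S_j\rho_j,\qquad \mathcal S_j=\exp\{\chi_j,\cdot\}.$$
Here $\rho_j=G+O(\varepsilon)$ is radial with integral one, and $\chi_j=O(\varepsilon)$ has coefficients in $\mathcal P$ with $\Pi\chi_j=0$. Add an auxiliary unknown $Y_j(\theta,s)=O(\varepsilon)$ to the velocity in (4.3). That velocity has a stream function with coefficients in $\mathcal P$, because the coefficients of $F_j$ are polynomials in $\bar y$.

The map $\mathcal S_j$ preserves integrals and Poisson brackets, and
$$\mathcal S_j^{-1}\mathcal D\mathcal S_j\rho_j=\mathcal D\rho_j+\Big\{\int_0^1e^{-t\{\chi_j,\cdot\}}\mathcal D\chi_j\,dt,\ \rho_j\Big\}.$$
A bracket with a radial function has zero angular average. Therefore, after we apply $\mathcal S_j^{-1}$, the radial part of (4.3) is
$$\mu\partial_\theta\rho_j=\delta H_j,\qquad H_j=\Pi\mathcal S_j^{-1}\mathcal L\mathcal S_j\rho_j-\partial_s\rho_j .$$
Equivalently,
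$$\langle H_j\rangle=0,\qquad \mu\partial_\theta\rho_j=\delta(H_j-\langle H_j\rangle). \tag{4.6}$$
We solve (4.6), the nonradial part of the transformed equation (4.3), the conditions $\int yw_j=0$, and (4.4).

The terms with $n=0$ in (4.2) contribute
$$\frac{i}{2\pi\zeta}\Big(\frac{2\bar\zeta}{\bar\zeta^2-\bar\xi^2}-\frac1{2\bar\zeta}\Big)=i\mu_0e^{-2\operatorname{Re}\ell}+O(\varepsilon^{10}) \tag{4.7}$$
to $(V_+-V_-)/2\zeta$. So the equations hold at order zero with $\mu=\mu_0$ and $\ell=c=0$. At order $n\ge1$, they prescribe the following quantities in terms of lower-order coefficients:
$$a_j\Lambda\{\chi_j^{(n)},G\}+Y_j^{(n)}\cdot\nabla G,\qquad \int y\{\chi_j^{(n)},G\}\,dy,$$
$$(\mathcal L-\partial_s)\langle\rho_j^{(n)}\rangle,\qquad \mu_0\partial_\theta\rho_j^{(n)},$$
$$i\mu^{(n)}+\mu_0\partial_\theta\ell^{(n)}+2i\mu_0\operatorname{Re}\ell^{(n)}-c^{(n)}.$$
We have used that $\Lambda$ annihilates radial functions and that $\mathcal L$ commutes with $\Pi$.

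Lemma 2.2(a) solves the first line. The data for the second line have zero integral in $y$, since $\int H_j=0$, and the datum for $\partial_\theta\rho_j^{(n)}$ has zero mean in $\theta$. So Lemma 2.2(c) and an integration in $\theta$ solve it. In the third line, the real part determines $c^{(n)}$ and $\operatorname{Re}\ell^{(n)}$. The imaginary part then determines $\mu^{(n)}$ and $\operatorname{Im}\ell^{(n)}$.

Thus there is a unique solution of the stated form. Multiplying the modified equation (4.3) by $y$ and integrating gives $Y_j=0$, by the definition of $V_j$. By (4.5), the first-order coefficients of $\chi_j$ and $\rho_j$ vanish.

**Step 2: comparison with the symmetric triple.** Denote by a superscript $\circ$ the solution obtained when $\xi$ is replaced by zero. By uniqueness it is invariant under the simultaneous change $(y,\theta)\mapsto(e^{i\vartheta}y,\theta+\vartheta)$. Hence $\ell^\circ$ is independent of $\theta$, and so $\ell^\circ=0$. It is also invariant under $y\mapsto-y$ combined with the exchange of $+$ and $-$. Hence $V_0^\circ=0$.

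Induction on the order, using the last assertion of Lemma 2.2, shows that the coefficients of the two solutions differ by $O(g^\alpha)$, with all derivatives and the usual weights in $y$. This proves the first part of (b).

Since $\xi=O(\varepsilon^5)$, formulas (4.5) and (4.7) show that $\xi$ does not enter the profile equations before order $7$, or (4.4) before order $6$. Consequently
$$\ell,\ \mu-\mu^\circ,\ c-c^\circ=O(\varepsilon^6),\qquad w_j-w_j^\circ=O(\varepsilon^7).$$
This completes the proof of (a).

At order $7$, the only difference between the data of the profile equations is the change of $\sigma_j$ in (4.5). For $Q_j=\int y^2w_j$, Lemma 2.2(b) therefore gives
$$Q_j^\circ=\frac{\kappa\varepsilon^2}{a_j}\overline{\sigma_j^\circ}+O(\varepsilon^3),\qquad Q_j-Q_j^\circ=\frac{\kappa\varepsilon^2}{a_j}\overline{(\sigma_j-\sigma_j^\circ)}+O(\varepsilon^8). \tag{4.8}$$
Each $\sigma_j^\circ$ is a real multiple of $e^{-2i\theta}$, and
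$$\sigma_0-\sigma_0^\circ=O(\varepsilon^6),\qquad \sigma_\pm-\sigma_\pm^\circ=\pm4\xi\zeta^{-3}+O(\varepsilon^6). \tag{4.9}$$

**Step 3: the drift.** By (4.2),
$$V_0=-\frac i{2\pi}\sum_{n\ge0}\varepsilon^n\sum_\pm\frac{\overline{M_{n,\pm}}}{(\bar\xi\mp\bar\zeta)^{n+1}},\qquad M_{n,\pm}=\iint(y'-y)^nw_0(y)w_\pm(y')\,dy\,dy'.$$
For the symmetric solution, the inner sum vanishes for each $n$. We compute how each term changes.

The term $n=0$ is $i\bar\xi e^{2i\theta}/(\pi R^2)+O(\varepsilon^{11})$, so its mean is $O(\varepsilon^{11})$. The term $n=1$ vanishes. For $n\ge3$, we have $M_{n,\pm}=O(\varepsilon^2)$ and $M_{n,\pm}-M_{n,\pm}^\circ=O(\varepsilon^7)$. These terms are therefore $O(\varepsilon^{10})$.

For $n=2$, we have $M_{2,\pm}=Q_0+Q_\pm$. Modulo $\varepsilon^{10}$, the change of the denominators contributes a constant multiple of $\varepsilon^4\bar\xi\zeta^{-2}\bar\zeta^{-4}$. To this order, that is proportional to $e^{2i\theta}$ and has zero mean. The change of the numerators is given by (4.8) and (4.9). We obtain
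$$\langle V_0\rangle=-\frac{i\varepsilon^2}{2\pi}\Big\langle\sum_\pm\frac{\mp4\kappa\varepsilon^2\xi\zeta^{-3}}{\mp\bar\zeta^3}\Big\rangle+O(\varepsilon^{10})=-\frac{4i\kappa}{\pi R^6}\,\varepsilon^4\xi+O(\varepsilon^{10}).$$
Inserting (4.1) proves (b).

**Step 4: reversibility.** Fix $s$ and work modulo $\varepsilon^m=\delta\varepsilon^2$. Since $H_j=O(\varepsilon^2)$, equation (4.6) allows us to replace $\rho_j$ by $\langle\rho_j\rangle$. In (4.3) and (4.4), we may drop the viscous term, replace $\mathcal D$ by $\mu\partial_\theta$, and replace $B$ by $\beta c\zeta/\bar\zeta$. By the recursion in Step 1, this reduced system determines $\chi_j,Y_j,\ell,\mu,c$ uniquely modulo $\varepsilon^m$, once $\xi(s)$ and the $\langle\rho_j\rangle(s)$ are given.

The two terms in (4.1) have disjoint supports, so some reflection $\mathsf ry=e^{2i\theta_0}\bar y$ fixes $\xi(s)$. Put $\theta'=2\theta_0-\theta$ and make the substitution
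$$\chi_j\mapsto-\chi_j(\mathsf ry,\theta'),\qquad \ell\mapsto\overline{\ell(\theta')},\qquad \mu\mapsto\mu,\qquad c\mapsto-c .$$
Then $w_j$ becomes $w_j(\mathsf ry,\theta')$ and $Z_j$ becomes $\mathsf rZ_j(\theta')$. Every velocity $\mathbf v$ in the reduced system becomes $-\mathsf r\mathbf v(\mathsf ry,\theta')$, and $\partial_\theta$ changes sign. We thus obtain another solution with the same data. Uniqueness gives $c=-c$ modulo $\varepsilon^m$, which is (c). ∎

### 4.3. Proof of Proposition 4.1

Now $\varepsilon$ is a small positive number, and constants do not depend on it. Truncate $w_j,\ell,\mu,c,V_j$ after order $J=7m$, keeping the same notation. Fix a smooth cutoff $\psi$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. Let $\tilde w_j$ be $\psi(\varepsilon^{1/2}y)w_j$, divided by its integral. All derivatives of $\tilde w_j-w_j$ are $O(\varepsilon^Je^{-|y|^2/8})$.

**Step 1: the flow.** Set
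$$\tau=\varepsilon^{2m-20},\qquad \tau_0=\varepsilon^{8m},\qquad \tau_1=e\tau,$$
$$s=\log(t/\tau),\qquad d=\sqrt t/\varepsilon,\qquad D=\varepsilon^{1-k}Rd .$$
The cores have radius $\sqrt t$, and the triple has size comparable to $d$. While it grows, its distance from the wall will be $D$. For $s\ge-2$, $D$ equals the constant $\varepsilon^{3k-12}$.

Let $\dot\theta=\Gamma d^{-2}\mu$. On functions of $(\theta,s)$, the time derivative is then $\Gamma d^{-2}\mathcal D$. Choose a smooth $\nu$ with $|\nu|\le1$, $\nu(1)=-1$ and $\nu=1$ on $[2,\infty)$. Define
$$x_*=A+\mathbf n\,\nu(t/\tau_0)D+\int_{\tau_0}^t\frac\Gamma dV_0\,dt',\qquad E=\partial_t\big(\mathbf n\,\nu(t/\tau_0)D\big),$$
$$x_j=x_*+dZ_j,\qquad \omega_j=\frac{\Gamma a_j}t\,\tilde w_j\Big(\frac{x-x_j}{\sqrt t},\theta,s\Big),\qquad \omega=\sum_j\omega_j .$$
By (4.4), the identity $V_++V_-=2V_0$, and $\beta\xi=0$,
$$\dot x_j=E+\frac\Gamma d\big(V_j+B\bar Z_j+C_j+O(\varepsilon^J)\big), \tag{4.10}$$
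where
$$C_0=\delta(\xi'+\xi/2),\qquad C_\pm=\pm(1-\beta)c\zeta .$$
The $C_j$ vanish for $s\le-2$. They are $O(\varepsilon^m)$ by Lemma 4.2(c).

We produce the translation $E$ and the strain $B$ by a potential that is harmonic in $\Omega$. With $z=x-x_*$, let
$$\Phi=\operatorname{Re}\Big[\Big(\bar Ez+\frac{\Gamma\bar B}{2d^2}z^2\Big)W\Big(\frac z{\mathbf nD}\Big)\Big],\qquad W(z)=\Big(1-\Big(\frac z{z+3}\Big)^J\Big)^3 .$$
This potential vanishes for $s\ge-1$. For earlier times $V_0=0$, so its pole $x_*-3\mathbf nD$ is at distance at least $2D$ from $\overline\Omega$. Cut $\Phi$ off smoothly within distance $D$ of the pole.

We have $|E|\le CD/t$ and $\Gamma|B|/d^2\le C/t$. Moreover, $W=1+O(z^J)$ at zero and $W=O(z^{-3})$ at infinity. Hence
$$|\nabla\Phi|\le C\frac Dt\Big(1+\frac{|z|}D\Big)^{-2}\quad\text{on }\overline\Omega, \tag{4.11}$$
$$\nabla\Phi=E+\Gamma d^{-2}B\bar z+O(\varepsilon^J\Gamma/\sqrt t)\quad\text{on }\operatorname{supp}\omega. \tag{4.12}$$
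Define
$$v=K*\omega+\nabla\Phi+\sum_j\nabla\Big[\psi\Big(\frac{x-x_j}d\Big)\frac\Gamma d\,C_j\cdot(x-x_j)\Big]. \tag{4.13}$$
The centres are more than $d/2$ apart. So near $\operatorname{supp}\omega_j$, the last sum equals the constant $\Gamma C_j/d$.

**Step 2: the interior residuals.** Only the last sum in (4.13) has nonzero divergence in $\Omega$. Its divergence has $L^2$ norm at most $C\Gamma\varepsilon^m/d=C\varepsilon/\sqrt t$ and vanishes for $s\le-2$. Thus
$$\int_{\tau_0}^{\tau_1}\|\nabla\cdot v\|_{L^2(\Omega)}^2\,dt\le C\varepsilon^2 .$$

The function $\mathcal R_j=\partial_t\omega_j+\nabla\cdot(v\omega_j)-\Delta\omega_j$ has zero integral. In the variable $y=(x-x_j)/\sqrt t$, it equals
$$\frac{a_j\Gamma^2}{t^2}\Big[\varepsilon^2\mathcal D\tilde w_j+\frac{\sqrt t}\Gamma(v-\dot x_j)\cdot\nabla\tilde w_j-\varepsilon^m\mathcal L\tilde w_j\Big].$$
On the supports of the profiles we have $\varepsilon|y-y'|\le\varepsilon^{1/2}$. Hence (4.2) is the geometric expansion of the interaction kernel, and its remainder after order $J$ is $O(\varepsilon^J)$ times a polynomial.

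By (4.10), (4.12) and (4.3), the bracket is therefore $O(\varepsilon^Je^{-|y|^2/8})$. Since its integral is zero,
$$\|K*\mathcal R_j\|_{L^2(\mathbb R^2)}\le C\Gamma^2\varepsilon^J/t .$$
Now $v\cdot\nabla v=\omega v^\perp+\frac12\nabla|v|^2$ and $\operatorname{curl}(\omega v^\perp)=\nabla\cdot(\omega v)$. So there is a smooth $p$ with
$$\partial_tv-\Delta v+v\cdot\nabla v+\nabla p=\sum_jK*\mathcal R_j. \tag{4.14}$$
The squared space-time $L^2$ norm of the right side is at most $C\Gamma^4\varepsilon^{2J}/\tau_0=C\varepsilon^{2m}$.

**Step 3: the path.** Let $X(\theta,s)$ be the solution of $\mu\partial_\theta X=V_0-\langle V_0\rangle$ with zero mean. It vanishes for $s\le0$, and
$$\partial_t(d\,X)=\frac\Gamma d\big(V_0-\langle V_0\rangle\big)+\frac dt\Big(\partial_sX+\frac X2\Big).$$
Thus the oscillating part of $V_0$ displaces $x_*$ by $O(d)$.

For $0\le s\le1$, we have $t\Gamma/d=\varepsilon^{-9}e^{s/2}$ and
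$$g^\alpha\le D^{\alpha-1}(D+g)\le\varepsilon^{-1/2}(D+g). \tag{4.15}$$
Lemma 4.2(b) now gives
$$|x_*-\gamma(s)-\mathbf nD|\le C(d+\varepsilon g^\alpha)\le C\varepsilon^{1/2}(D+g).$$
It follows that $x_*$ stays within $o(1)$ of the arc and that $x_*(\tau_1)\to x^\dagger$. By the choice of $\gamma$, it also follows that
$$\operatorname{dist}(x_*,\partial\Omega)\ge C^{-1}(D+g)\qquad\text{for }t\ge2\tau_0. \tag{4.16}$$

**Step 4: the boundary residual.** The vorticity is supported in $|z|\le C_0d$. It satisfies $\int\omega=0$, $\|\omega\|_{L^1}\le C\Gamma$, $\|\omega\|_{L^\infty}\le C\Gamma/t$, and
$$\int x\,\omega\,dx=2\Gamma d\,\xi+O(\Gamma\sqrt t\,\varepsilon^J). \tag{4.17}$$

Suppose first that $t\ge2\tau_0$. Since $\Gamma d=\varepsilon^{-11}e^{s/2}$, formulas (4.1) and (4.15) bound this moment by $C\varepsilon^{-7}(D+g)$. Taylor expansion of $K$, together with (4.11) and (4.16), gives on $\partial\Omega$
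$$|v|\le C\Big(\frac{\varepsilon^{-7}(D+g)}{|z|^2}+\frac{\Gamma d^2}{|z|^3}+\frac{D^2}{t|z|}\Big)\le\frac{C\varepsilon^{-2k}}{|z|}.$$
Here we used that $\Gamma d^2/D^2$ and $D^2/t$ are both comparable to $\varepsilon^{-2k}$. Hence
$$\|v\|_{L^q(\partial\Omega)}^q\le C\varepsilon^{-2kq}D^{1-q}\le C\varepsilon^{-k(q+1)}t^{(1-q)/2}. \tag{4.18}$$
The integral of the right side over $(0,\tau_1)$ is
$$C\varepsilon^{k(11-5q)-12(3-q)}\le C\varepsilon .$$

For $\tau_0\le t\le2\tau_0$, the field $\nabla\Phi$ still satisfies (4.18), by (4.11). We also have $|K*\omega|\le C\Gamma t^{-1/2}(1+|z|/d)^{-2}$. This contributes at most
$$C\Gamma^q\varepsilon^{-1}\tau_0^{(3-q)/2}=C\varepsilon^{m(12-5q)-1}\le C\varepsilon .$$
We have proved (ii) for the field (4.13).

**Step 5: localization and end values.** The total circulation is zero. So outside a disc of radius $Cd$ about $x_*$, we have $v=\nabla\Psi$, with $\Psi$ single-valued and vanishing at infinity.

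Fix a small $\varrho>0$. For $|z|\ge\varrho/8$, the function $\Psi$ is harmonic and $|\Psi|+|\nabla\Psi|\le C_\varrho\varepsilon^{-11}$. Subtract $\nabla[(1-\psi(z/\varrho))\Psi]$ from $v$. The new field is supported in $\mathcal N$. Neither $\omega$ nor $v|_{\operatorname{supp}\omega}$ has changed, so (4.14) still holds with a new pressure. The additional divergence and boundary terms are at most $C_\varrho\varepsilon^{-11q}\tau\le C_\varrho\varepsilon$. Thus (ii) persists.

At time $\tau_0$ we have $x_*=A-\mathbf nD$, so the disc of radius $Cd$ lies outside $\overline\Omega$. This gives (i).

At time $\tau_1$, formulas (4.1) and (4.17) give $\int x\,\omega_\varepsilon\to I$. Also $\Gamma d^{3/2}\to0$, because $\Gamma d\le C\varepsilon^{-11}$ and $d\le C\varepsilon^{39}$. Taylor expansion at $x_*$ shows that
$$\omega_\varepsilon\to-I\cdot\nabla\delta_{x^\dagger}\quad\text{in the dual of }C^{1,1/2}(\overline\Omega).$$
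For $\varphi\in H_0^2(\Omega)^2$ we have
$$\int(K*\omega)\cdot\varphi=-\int\omega\,\Delta^{-1}\operatorname{curl}\varphi,\qquad \|\Delta^{-1}\operatorname{curl}\varphi\|_{C^{1,1/2}(\overline\Omega)}\le C\|\varphi\|_{H^2}. \tag{4.19}$$
This gives the convergence in $H^{-2}$. Pointwise convergence away from $x^\dagger$ follows from the smoothness of $K$ away from zero. This proves (iii). ∎

## 5. Navier–Stokes equations: proofs of the main theorems

We first prove two lemmas. The first allows us to change the gradient part of a velocity at negligible cost.

**Lemma 5.1.** *Let $(v,p)$ have the regularity of $\mathcal X$ on a time interval, and let $\varphi\in C^\infty(\overline\Omega)$. On a subinterval of length $\sigma$, replace it by*
$$(v+\nu(t)\nabla\varphi,\ p-\nu'(t)\varphi),$$
*where $\nu$ is affine with values in $[0,1]$. The resulting changes in the momentum, divergence and boundary residuals on that subinterval tend to zero as $\sigma\to0$, in the norms used in $\mathcal E_q$.*

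*Proof.* The terms containing $\nu'$ cancel. Since $v\in L^\infty_tH^1_x$, the remaining changes are bounded in the spatial norms, uniformly in $t$ and $\sigma$. ∎

Consequently, two pairs whose velocities differ by a smooth gradient at a common end time can be joined into one pair of class $\mathcal X$. The additional loss is arbitrarily small, and either side may be the one modified. In the same way, any smooth gradient can be added to a final value.

**Lemma 5.2.** *Let $(v,p)\in\mathcal X$, $t_*\in(0,T]$, $U\in L^2(\Omega)^2$ and $0<\eta<t_*$. There is $(\hat v,\hat p)\in\mathcal X$ such that*
$$\mathcal E_q(\hat v,\hat p)\le\mathcal E_q(v,p)+\eta,\qquad \sup_{t\le t_*-\eta}\|\hat v(t)-v(t)\|_{L^2}\le\eta,\qquad \mathbf d(\hat v(t_*),U)\le\eta .$$

*Proof.* By density, we may assume that $(v,p)$ is smooth on $\mathbb R^2\times[0,T]$.

**Step 1: choice of the triples.** Approximate $U-v(t_*)$ in $L^2$ by some $F\in C_c^\infty(\Omega)^2$, and write $F=K*\operatorname{curl}F+\nabla\varphi_0$.

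Replace $\operatorname{curl}F$ by point masses in $\Omega$, one for each cell of a fine partition. Their total mass is zero. Since $K\in L^1_{\rm loc}$, the velocity changes arbitrarily little in $L^1(\Omega)$, and hence for $\mathbf d$.

The resulting measure is a finite combination of differences
$$\delta_{\mathsf c(1)}-\delta_{\mathsf c(0)}=-\int_0^1\mathsf c'(r)\cdot\nabla\delta_{\mathsf c(r)}\,dr,$$
where $\mathsf c$ is a smooth curve in $\Omega$. The Riemann sums of this integral converge in the dual of $C^{1,1/2}$. By (4.19), their velocities converge in $H^{-2}$, and they also converge pointwise off the curve. Fix sufficiently fine Riemann sums, and write their total as $-\sum_lI_l\cdot\nabla\delta_{x_l^\dagger}$, with finitely many distinct points $x_l^\dagger$.

Choose pairwise disjoint access arcs ending at these points. For small $\varrho>0$, apply Proposition 4.1 to each arc, with $I=I_l$ and with $\mathcal N$ its $\varrho$-neighbourhood. We obtain pairs $(v_l,p_l)$ with final vorticities $\omega_{l,\varepsilon}$. If the preceding approximations were fine enough, then for each such $\varrho$,
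$$\limsup_{\varepsilon\to0}\ \mathbf d\Big(v(t_*)+\sum_lK*\omega_{l,\varepsilon}+\nabla\varphi_0,\ U\Big)<\frac\eta2. \tag{5.1}$$

**Step 2: clearing the arcs.** Put $t'=t_*-(\tau_1-\tau_0)$. Choose a smooth $\varphi_1$ with $\nabla\varphi_1=v(t')$ on the arcs, by integrating the tangential component and prescribing the normal derivative. Its derivatives can be bounded independently of $\varepsilon$.

Let $\psi_\varrho$ equal $1$ within distance $\varrho$ of the arcs and vanish beyond distance $3\varrho$, with $|\nabla^n\psi_\varrho|\le C\varrho^{-n}$. The field
$$w=-\psi_\varrho\,(v(t')-\nabla\varphi_1)$$
is supported in a set of area $O(\varrho)$ and satisfies $|\nabla^nw|\le C\varrho^{1-n}$ for $n\le2$.

On $[t'-\varrho^2,t']$, add $\varrho^{-2}(t-t'+\varrho^2)w$ to $v$. The momentum residual changes by $O(\varrho^{-1})$ on a set of measure $O(\varrho^3)$, hence by $O(\varrho^{1/2})$ in $L^2$. The changes in the divergence and boundary terms also tend to zero with $\varrho$, uniformly in $\varepsilon$.

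**Step 3: inserting the triples.** Translate the pairs $(v_l,p_l)$ to the time interval $[t',t_*]$, and use there the pair
$$\Big((1-\psi_\varrho)(v(t')-\nabla\varphi_1)+\sum_lv_l,\ \ \sum_lp_l\Big).$$
The summands of the velocity have disjoint supports, so the nonlinearity produces no cross terms. For fixed $\varrho$, the first summand is stationary and uniformly smooth, while the length of the interval tends to zero with $\varepsilon$. The $L^2$ norm of $f$ on this interval also tends to zero. By Proposition 4.1(ii), the loss on $[t',t_*]$ therefore tends to zero with $\varepsilon$.

By Proposition 4.1(i), the jump at $t'$ is a smooth gradient on $\overline\Omega$. Lemma 5.1 removes it. The same lemma and Proposition 4.1(iii) allow us to make the final value
$$\hat v(t_*)=v(t')+w+\sum_lK*\omega_{l,\varepsilon}+\nabla\varphi_0 .$$
Choose first $\varrho$, then $\varepsilon$, and finally the transition times in Lemma 5.1. In view of (5.1), this gives all the required bounds on $[0,t_*]$, with additional loss less than $\eta/2$.

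**Step 4: continuation.** Suppose $t_*<T$. The Leray projection $V$ of $\hat v(t_*)$ is smooth and differs from $\hat v(t_*)$ by a smooth gradient. Take a smooth cutoff $\nu$ with $0\le\nu\le1$, $\nu(t_*)=1$ and $\nu=0$ after time $t_*+\sigma$.

On $[t_*,T]$, solve the Navier–Stokes equations with force $f$ in the form $\nu V+v'$, where $v'$ is divergence-free with zero initial and boundary values. The equation for $v'$ is the two-dimensional Navier–Stokes system with an $L^2$ force and the additional linear terms $\nu(V\cdot\nabla v'+v'\cdot\nabla V)$. These terms have smooth coefficients, so the usual $L^2$ and $H^1$ energy estimates [13] give a global strong solution.

The only residual of this continuation is its boundary value $\nu V$, which tends to zero in $L^q$ as $\sigma\to0$. Join it to the pair already constructed by applying Lemma 5.1 to the right of $t_*$. ∎

**Proof of Theorem 3.1.** Fix $n$ and start with the exact solution, whose loss is zero. Apply Lemma 5.2 at the times $t_1,\dots,t_n$ in increasing order, with the corresponding targets. Take $\eta$ smaller than these times and the gaps between them. Then each application changes the values already prescribed by at most $\eta$ in $L^2$.

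For $\eta$ small enough, we obtain a pair in $\mathcal X$ with
$$\mathcal E_q(v,p)<\frac1n,\qquad \mathbf d(v(t_i),U_i)<\frac1n\quad(i\le n).$$
These conditions define an open subset of $\mathcal X$. By Lemma 2.1, it contains a network $(\tilde u_n,\tilde p_n)$. ∎

**Proof of Theorem 3.2.** Let $\{U_i\}$ be dense in $L^2(\Omega)^2$, and fix $i\le n$. For each $t\in[T/n,T]$, Theorem 3.1 provides a network with $\mathcal E_q<1/n$ and $\mathbf d(\tilde u(t),U_i)<1/n$. By continuity, the second inequality holds on a neighbourhood of $t$. Finitely many such neighbourhoods cover $[T/n,T]$.

Thus for each $n$ there is a finite family of networks with loss less than $1/n$ which approximates each of $U_1,\dots,U_n$ to within $1/n$ at every time in $[T/n,T]$. Listing these families in order of increasing $n$ gives the required sequence. ∎
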